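# Giving Up for Good: The Boosting Threshold of AdaBoost.α

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\alpha>1$, the boosting algorithm AdaBoost.α resists label noise by lowering the weights of badly misclassified examples. We ask whether an example abandoned in this way is ever recovered, and how long recovery takes. We prove that AdaBoost.α reaches zero training error on every sample, against every weak learner of edge $\gamma$, if and only if
$$\frac13\le\alpha\le\frac{\operatorname{artanh}\gamma}{\log(1+\gamma)}.$$
This interval contains bounded non-convex losses and omits some convex ones. Within it, convexity determines the speed. The worst-case number of rounds on $m$ examples is $O(m)$ for $\alpha\le1$, but it is $e^{\Theta(m)}$ for $\alpha$ strictly between $1$ and the right endpoint. At that endpoint it is finite and superexponential. We also give a small noise-free dataset that AdaBoost.α with optimal decision stumps never fits, for any finite $\alpha\ge3/2$.

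## 1 INTRODUCTION

Boosting builds an accurate classifier out of simple ones. Its basic guarantee is that a fixed edge over random guessing in every round drives the training error to zero (Freund and Schapire, 1997). This persistence is harmful when labels are noisy, and Long and Servedio (2010) showed that random label noise defeats convex potential boosters.

In response, Sypherd et al. (2023) proposed AdaBoost.α, which keeps the step size of AdaBoost and takes its example weights from the margin-based α-loss. For $\alpha>1$ the weight of an example vanishes as its margin tends to $-\infty$, so the algorithm can "give up" on it. They demonstrated gains under label noise and left convergence open.

However, the weak learner sees only *normalized* weights, and the weights of correctly classified examples vanish too. An abandoned example may therefore regain the learner's attention. We ask when giving up is permanent, and what it costs when it is not. We obtain the following answers.

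1. Theorem 1 determines exactly the pairs $(\alpha,\gamma)$ for which edge $\gamma$ guarantees zero training error, including both boundary cases.
2. Theorem 2 shows that, in the non-convex part of this region, the worst-case number of rounds is exponential in the sample size. It also determines, up to constant factors in the exponent, how this number diverges near the threshold.
3. Proposition 2 shows that permanent abandonment occurs even with optimal decision stumps on separable data.

### 1.1 Related Work

**Which losses boost** The closest work is that of Duffy and Helmbold (1999). They give one set of conditions under which a potential has the PAC boosting property and another under which it does not, and apply them to the logistic and sigmoidal potentials. That property quantifies over all edges. We fix the edge, and find a range in which a bounded loss fits every finite sample. To our knowledge, neither an exact edge threshold nor matching exponential round bounds were known for a non-convex booster.

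**Convergence rates** Collins et al. (2002) prove convergence for the logistic case $\alpha=1$, and our Lemma 1 extends their one-step estimate. Telgarsky (2013) gives rates for strictly convex losses with exponential tails. For non-convex losses, Mason et al. (1999) and Krause and Singer (2004) give stationarity guarantees, and Li and Bradic (2018) analyze a different update. Nock and Mansour (2024) obtain rates for nearly arbitrary losses under an additional weight regularity assumption, which they expect to fail as the total weight tends to zero. Our results concern precisely that regime.

**Margins of AdaBoost** The function $\Upsilon$ in Section 3 is the asymptotic margin bound for AdaBoost of Rätsch and Warmuth (2005). Rudin et al. (2007) showed that it is tight for weak learners that need not be optimal, by keeping all edges in a narrow window. Our lower bounds borrow this idea.

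## 2 PRELIMINARIES

### 2.1 The Loss and Its Weights

Let $\sigma(z)=1/(1+e^{-z})$. For $\alpha\in(0,\infty]$, put $q:=1-1/\alpha$. The margin-based α-loss (Sypherd et al., 2022) is $\ell(z)=(1-\sigma(z)^q)/q$, read as $-\log\sigma(z)$ when $q=0$. It is convex for $\alpha\le1$ and bounded for $\alpha>1$. Its weight function $w:=-\ell'$ satisfies
$$w(z)=e^{-z}\sigma(z)^{1+q}=e^{qz}\sigma(-z)^{1+q},\qquad(\log w)'(z)=q\sigma(-z)-\sigma(z).\tag{1}$$
Thus $(\log w)'$ lies between $-1$ and $q$. For $\alpha>1$ we get
$$|(\log w)'|\le1,\qquad\tfrac14\min\{e^{-z},e^{qz}\}\le w(z)\le\min\{e^{-z},e^{qz}\}.\tag{2}$$

### 2.2 Runs of AdaBoost.α

Fix a sample $(x^i,y^i)_{i\in[m]}$ with labels $\pm1$. *State* $t$ consists of the margins $z_i(t)$ after $t$ rounds, with $z_i(0)=0$. Write
$$L_t:=\sum_i\ell(z_i(t)),\qquad Z_t:=\sum_iw(z_i(t)).$$
In round $t=0,1,\dots$, the weak learner receives the distribution $w(z_i(t))/Z_t$ and returns a $\pm1$-valued hypothesis $h_t$. With $u_t(i):=y^ih_t(x^i)$, AdaBoost.α (Sypherd et al., 2023, Algorithm 1) computes
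$$r_t=\frac1{Z_t}\sum_iw(z_i(t))u_t(i),\qquad\theta_t=\operatorname{artanh}r_t,\qquad z_i(t+1)=z_i(t)+\theta_tu_t(i).$$
The *edge* $r_t$ is one minus twice the weighted error of $h_t$. Equivalently, $e^{2\theta_t}$ is the weight that $h_t$ gets right divided by the weight that it gets wrong. We set $A_t:=\sum_{s<t}\theta_s$, so that $|z_i(t)|\le A_t$.

**Definition 1.** Let $0<\gamma<1$. A *$\gamma$-run* is a finite or infinite sequence of rounds with $\gamma\le r_t<1$ throughout. An *error* is an example with margin at most $0$. We let $T_\alpha(\gamma,m)$ be the supremum of those $t$ for which some $\gamma$-run on $m$ examples has an error in state $t$.

This is the usual black-box model, in which the weak learner may return any hypothesis of edge at least $\gamma$. Edge $1$ is excluded because a perfect hypothesis ends the algorithm. All runs that we construct have errors in every state, so our results also hold for the first time at which the training error vanishes.

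## 3 THE BOOSTING THRESHOLD

### 3.1 Convex Losses

We first record a baseline.

**Proposition 1.** *Fix $\gamma\in(0,1)$. Then $T_\alpha(\gamma,m)=O(\log m)$ for $1/3<\alpha<1$, and $T_\alpha(\gamma,m)=O(m)$ for $\alpha\in\{1/3,1\}$.*

The proof is in Appendix A.1. We do not claim that the endpoint bounds are tight.

### 3.2 The Exact Range of α

With $\tau:=\operatorname{artanh}\gamma$, define
$$\Upsilon(\gamma):=\frac{\log\cosh\tau}{\tau},\qquad\alpha^*(\gamma):=\frac1{1-\Upsilon(\gamma)}=\frac{\operatorname{artanh}\gamma}{\log(1+\gamma)}.$$
By strict convexity of $\log\cosh$, the function $\Upsilon$ has positive derivative. It maps $(0,1)$ onto $(0,1)$. Hence each $\alpha\in(1,\infty)$ has a unique *critical edge* $\gamma_\alpha$ with $\Upsilon(\gamma_\alpha)=q$, and $\alpha\le\alpha^*(\gamma)$ is equivalent to $\gamma\ge\gamma_\alpha$.

**Theorem 1.** *Let $\gamma\in(0,1)$ and $\alpha\in(0,\infty]$. Then $T_\alpha(\gamma,m)$ is finite for every $m$ if and only if*
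$$1/3\le\alpha\le\alpha^*(\gamma).$$
*If $\alpha>\alpha^*(\gamma)$, there is $\beta>0$ such that, for all large $m$, some infinite $\gamma$-run misclassifies the same $\lfloor\beta m\rfloor$ examples in every state. If $\alpha<1/3$, then for all large $m$ some infinite $\gamma$-run has an error in every state.*

The proof is in Appendix A.2. Intuitively, the weight of an abandoned example decays no faster than $e^{-qA_t}$, while the total weight of the fitted examples decays like $e^{-\Upsilon(\gamma)A_t}$ or faster. The abandoned example regains attention if the second rate wins. In a tie it retains a fixed share of the weight, which turns out to suffice. Failure below $1/3$ has a different cause: the AdaBoost step overshoots and the margins oscillate.

The critical edge is the root in $(0,1)$ of $(1+\gamma)^{2\alpha-1}(1-\gamma)=1$. For example, $\gamma_{3/2}=(\sqrt5-1)/2$, $\gamma_2\approx0.839$ and $\gamma_5\approx0.998$. Sypherd et al. (2023) suggest $\alpha\approx5$ for the Long–Servedio dataset. At that value, the guarantee requires weighted errors of about $0.1\%$ or less. For small edges, $\alpha^*(\gamma)=1+\gamma/2+O(\gamma^2)$.

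## 4 THE COST OF RECOVERY

Theorem 1 shows that convergence survives the loss of convexity at $\alpha=1$. We now show that efficiency does not.

**Theorem 2.** *Let $1<\alpha<\infty$ and $\gamma_\alpha<\bar\gamma<1$. There are $c,C,m_0>0$ such that, for all $\gamma\in[\gamma_\alpha,\bar\gamma]$ and $m\ge m_0$,*
$$c\,m\log\frac2{\gamma-\gamma_\alpha+1/m}\ \le\ \log T_\alpha(\gamma,m)\ \le\ C\,m\log\frac2{\gamma-\gamma_\alpha}.$$
*The lower bound is witnessed by a run with at least $cm$ errors in every state.*

The proof is in Appendix A.3. The two sides agree up to a constant factor whenever $\gamma-\gamma_\alpha\ge1/m$. At $\gamma=\gamma_\alpha$ the right side is infinite, and finiteness comes from Theorem 1. The last sentence of the theorem shows that even a small constant training error can take exponentially long to reach.

Intuitively, the loss passes through plateaus at the levels $k/q$, where $k$ is the number of abandoned examples. While one example climbs back from margin $-a$, the others can sink to $-2a$. Each recovery can thus double the length of the next, and there can be $\Omega(m)$ recoveries. Table 1 collects the regimes.

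| Range of $\alpha$ | $T_\alpha(\gamma,m)$ |
|---|---|
| $\alpha<1/3$ | infinite |
| $1/3\le\alpha\le1$ | $O(m)$, and $O(\log m)$ in the interior |
| $1<\alpha<\alpha^*(\gamma)$ | $e^{\Theta(m)}$ |
| $\alpha=\alpha^*(\gamma)$ | finite, and at least $m^{\Omega(m)}$ |
| $\alpha>\alpha^*(\gamma)$ | infinite |

*Table 1: Worst-case number of rounds for fixed $\alpha,\gamma$ and large $m$.*

## 5 A DATASET FOR DECISION STUMPS

The lower bounds above use an adversarial weak learner. Permanent abandonment does not require one. Take 13 copies of each of the six vectors
$$(-1,1,1,s,-s),\qquad(1,-1,1,s,-s),\qquad(1,1,-1,s,-s),\qquad s=\pm1,$$
and one copy of $(-1,-1,-1,1,1)$. For each vector $v$ in this list, include the examples $(v,+1)$ and $(-v,-1)$.

All 158 examples satisfy $y\langle(1,1,1,2,2),x\rangle=1$. Hence some stump has edge at least $1/7$ under every distribution. By Theorem 1, AdaBoost.α with optimal stumps fits this sample whenever $1/3\le\alpha\le\alpha^*(1/7)\approx1.077$.

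**Proposition 2.** *Let $3/2\le\alpha<\infty$, and suppose the weak learner always returns a decision stump of minimum weighted error. Then the two examples arising from $(-1,-1,-1,1,1)$ are misclassified after every round.*

The proof is in Appendix A.4.

## 6 CONCLUSION

For $\alpha>1$, whether AdaBoost.α can abandon an example forever is decided by comparing $1-1/\alpha$ with $\Upsilon(\gamma)$. When it cannot, recovery can still take exponentially many rounds. We have not determined the growth of $T_\alpha$ exactly at the critical edge. Nor have we determined the sharp threshold for weak learners that optimize exactly over a fixed class, although our positive results apply to them.

## Appendix A: Supporting Lemmas and Proofs

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $m$, on $t$ or on the run. Within a single round we drop the index $t$ and write $w_i=w(z_i)$. Put
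$$\tau:=\operatorname{artanh}\gamma,\qquad\rho_t:=1/\cosh\theta_t,\qquad\delta:=\Upsilon(\gamma)-q.$$
Since $r=\tanh\theta$, for every real $\kappa$ we have
$$\sum_iw_ie^{-\kappa\theta u_i}=Z(\cosh\kappa\theta-r\sinh\kappa\theta)=Z\,\frac{\cosh((\kappa-1)\theta)}{\cosh\theta}.\tag{3}$$

**Lemma 1.** *In a $\gamma$-run, $L_{t+1}\le L_t-cZ_t$ if $\alpha>1/3$, and $L_{t+1}\le L_t-c\sum_ie^{-z_i(t)}$ if $\alpha=1/3$. Here $c$ depends only on $\alpha$ and $\gamma$.*

*Proof.* Let $\kappa=\max\{1,-q\}$, so that $(\log w)'\ge-\kappa$. Then $w(z+s)\ge w(z)e^{-\kappa s}$ for $s\ge0$, and the reverse inequality holds for $s\le0$. Integrating gives, for all real $v$,
$$\ell(z+v)-\ell(z)\le w(z)\,\frac{e^{-\kappa v}-1}{\kappa}.\tag{4}$$
If $\alpha>1/3$, then $1\le\kappa<2$, so the last fraction in (3) is less than $1$ and decreasing in $\theta>0$. Summing (4) and using $\theta\ge\tau$ proves the first claim.

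If $\alpha=1/3$, then $\ell(z)=e^{-z}+e^{-2z}/2$, and
$$\ell(z+v)-\ell(z)=\tfrac12w(z)(e^{-2v}-1)-\tfrac12e^{-z}(e^{-v}-1)^2.$$
The first terms sum to zero by (3) with $\kappa=2$, and $(e^{\pm\theta}-1)^2\ge(1-e^{-\tau})^2$. ∎

In particular, for $\alpha\ge1/3$, an error in state $T$ implies $L_t\ge\ell(0)$ for all $t\le T$. We call a run *unfinished* if $L_t\ge\ell(0)$ in all its states.

### A.1 Proof of Proposition 1

For $1/3<\alpha<1$, we have $(\log w)'\le-\min\{1,-q\}<0$, so $\ell(z)=\int_z^\infty w\le Cw(z)$. Lemma 1 gives $L_{t+1}\le(1-c)L_t$. Since $L_0=m\ell(0)$, unfinished runs have length $O(\log m)$.

For $\alpha\in\{1/3,1\}$, each round of an unfinished run lowers $L_t$ by at least a constant. If some $z_i\le0$, this holds because $w(z_i)\ge w(0)$ and $e^{-z_i}\ge1$. Otherwise it holds because $\ell(z)$, $w(z)$ and $e^{-z}$ are within constant factors of each other on $z>0$. So the length is $O(m)$. ∎

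### A.2 Proof of Theorem 1

Proposition 1 covers $1/3\le\alpha\le1$. The rest of the argument has five steps.

1. For $\alpha>1$, we split a run into $O(m)$ plateaus and prove a contraction inequality on each.
2. We show that no plateau is infinite when $\gamma\ge\gamma_\alpha$.
3. We construct a weak learner that makes the slowest permitted progress on most of the sample and ignores the rest.
4. We show that it can do so forever when $\alpha>\alpha^*(\gamma)$.
5. We construct an oscillation for $\alpha<1/3$.

**Step 1: Plateaus.** Let $1<\alpha<\infty$ and $\gamma\ge\gamma_\alpha$, so $\delta\ge0$. Consider an unfinished $\gamma$-run. It is also a $\gamma_\alpha$-run, so the constants in this step depend only on $\alpha$. By monotonicity of $\Upsilon$,
$$\rho_t=e^{-\Upsilon(r_t)\theta_t}\le e^{-(q+\delta)\theta_t},\qquad\rho_t\le\bar\rho:=(1-\gamma_\alpha^2)^{1/2}<1.\tag{5}$$
If $h_t$ errs on example $i$, then $e^{2\theta_t}\le Z_t/w(z_i(t))$. Hence, by (2),
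$$\theta_t\le\tfrac12\big(|z_i(t)|+\log(4Z_t)\big).\tag{6}$$

Let $N_t$ be the set of errors in state $t$, and let $g:=1/q-\ell=\sigma^q/q$. Define
$$E_t:=L_t-\frac{|N_t|}q=\sum_{i\notin N_t}\ell(z_i(t))-\sum_{i\in N_t}g(z_i(t)),\qquad W_t:=\sum_{i\in N_t}w(z_i(t)).$$
From $\ell(z)=\int_z^\infty w$ and (2), we have $w(z)\le\ell(z)\le e^{-z}$ for all $z$. Moreover, $e^{-z}\le4w(z)$ for $z>0$, and $w(z)\le g(z)\le2w(z)/q$ for $z\le0$. Therefore
$$|E_t|\le4Z_t/q.\tag{7}$$

Fix $0<\xi\le1/16$ with $(1+4\xi)^2\bar\rho<1$, and call state $t$ *quiet* if $Z_t\le\xi$. Quiet states have three properties.

- By (7), $|N_t|$ is the integer nearest to $qL_t$. So $|N_t|$ is nonincreasing along the quiet states.
- By (6), positive margins remain positive in the next state. So $N_{t+1}\subseteq N_t$.
- $N_t$ is nonempty, since otherwise $L_t\le4\xi<1/2\le\ell(0)$.

The third property and (2) give
$$Z_t\ge W_t\ge\tfrac14e^{-qA_t}.\tag{8}$$

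A *plateau* is a maximal interval of consecutive quiet states with the same $|N_t|$. The set $N_t$ is constant on a plateau. By Lemma 1 there are at most $Cm$ states that are not quiet. Consequently there are at most $Cm$ plateaus, and all but $Cm$ rounds join two states of the same plateau.

**Lemma 2.** *Let $\lambda_t:=(1+4Z_t)^2$. If states $t$ and $t+1$ lie in the same plateau, then*
$$E_{t+1}\le\lambda_t\rho_tE_t-cW_t.$$
*The product of the $\lambda_t$ over the rounds of a plateau is at most $C$.*

*Proof.* For $i\notin N$, (1) gives $e^{-z_i}=w_i(1+e^{-z_i})^{1+q}\le\lambda w_i$. Hence
$$\ell(z_i+\theta u_i)\le\lambda w_ie^{-\theta u_i}.\tag{9}$$
For $i\in N$, inequality (4) with $\kappa=1$ gives
$$-g(z_i+\theta u_i)\le\lambda w_ie^{-\theta u_i}-\big(g(z_i)+w_i\big).$$
Put $U=\sum_{i\in N}(g(z_i)+w_i)\ge W$. Summing over all $i$ and using (3) yields $E_{t+1}\le\lambda\rho Z-U$. Since $w\le\ell$, we also have $Z\le E_t+U$. Thus
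$$E_{t+1}\le\lambda\rho E_t-(1-\lambda\rho)U,$$
and $1-\lambda\rho\ge c$ by the choice of $\xi$.

By (7), $L_t$ falls by at most $C$ over a plateau. Lemma 1 then gives $\sum Z_t\le C$ over its rounds, which bounds the product. ∎

**Step 2: Convergence for $1<\alpha\le\alpha^*(\gamma)$.** Suppose that $T_\alpha(\gamma,m)=\infty$. The finite unfinished runs form a tree with at most $2^m$ children per node and with arbitrarily long branches. By König's lemma there is an infinite unfinished run. By Step 1 it ends in an infinite plateau $[s,\infty)$.

Lemma 1 gives $Z_t\to0$, so $E_t\to0$ by (7). As $E_t$ is strictly decreasing on the plateau, it is positive there. Now set
$$Q_t:=E_t\,e^{qA_t}\Big/\prod_{j=s}^{t-1}\lambda_j.$$
By (5), $\rho_te^{q\theta_t}\le1$. Lemma 2 and (8) therefore give $Q_{t+1}\le Q_t-c$ for all $t\ge s$. This contradicts $Q_t>0$.

**Step 3: A slow weak learner.** Let $\alpha\in(1,\infty]$, and let $\gamma$ lie in a compact interval $I\subset(0,1)$. Now $\delta$ may have either sign. Constants in this step depend only on $\alpha$ and $I$.

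Split the sample into a *reserve* of $b=\lfloor\beta m\rfloor$ examples and an *active set* $P$ of $n=m-b$ examples. Reserve examples start out *held* and may later be *released*. At least one always remains held. The weak learner uses the following rule.

> Sort $P$ by decreasing margin. Err on the held examples and on the first $j$ members of $P$, and on nothing else. Take the largest $j\in\{0,\dots,n\}$ for which the edge is at least $\gamma$.

Held examples have margin $-A_t$. Let $G$, $B$ and $X$ be the total weights of the active, held and released examples. The reserve weight $Y:=B+X$ is unchanged by a release. Define
$$\Phi_t:=\sum_{i\in P}e^{-z_i(t)},\qquad\zeta_t:=-\log\frac{\Phi_t}n,\qquad V_t:=qA_t-\zeta_t+\log\frac nb.$$
Then $\zeta_t$ lies between the smallest and largest active margins. By (2),
$$G\le\Phi,\qquad B\le be^{-qA}=e^{-V}\Phi.\tag{10}$$
Thus a large value of $V$ means that the held examples have negligible relative weight.

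**Lemma 3.** *There are positive constants $\beta_0\le1/2$, $C_0$ and $C_1$ such that the following holds for $\beta\le\beta_0$ and all large $m$, whatever the release times. If $V_s\ge C_0$ for all $s\le t$, then rounds $0,\dots,t$ are well defined and form a $\gamma$-run, and:*

*(i) $\theta_t\le C_1$ and $Y_{t+1}\le C_1\Phi_{t+1}$;*

*(ii) $|\zeta_{t+1}-\zeta_t|\le\theta_t$, and hence $V_{t+1}\ge V_t-\theta_t$;*

*(iii) $V_{t+1}\ge V_t-\delta\tau-C_1\big(1/m+e^{-V_t}+e^{-\zeta_t}\big)$.*

*Proof.* Put $S=2\tau+2$. We maintain two invariants by induction: active margins differ by at most $S$, and $Y\le e^S(2e^{2\tau}+1)\Phi$. Both hold in state $0$.

*The rule is well defined.* By Lemma 1, $n\,\ell(\max_Pz_i)\le L_t\le m\ell(0)$. For small $\beta_0$ this forces $\max_Pz_i\ge-1$. All active margins are then at least $-1-S$, so (1) gives $G\ge c\Phi$. By (10), the choice $j=0$ has edge at least $1-Ce^{-C_0}$, which is at least $\gamma$ for large $C_0$. The chosen edge is less than $1$ because some example is held.

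*The case $j<n$.* By (2), each active example has weight at most $e^SG/n$. Maximality of $j$ gives $r\le\gamma+2e^S/n$. Thus, for large $m$,
$$\tau\le\theta\le\tau+C/m\le\tau+1.$$
The highest active margins move down by $\theta$ and the others move up by $\theta$. So the new spread is at most $\max\{S,2\theta\}=S$.

Erring on all of $P$ would give an edge below $\gamma$, which means $X<e^{2\tau}(G+B)$. By (10), $Y\le(2e^{2\tau}+1)\Phi$. One round multiplies $Y/\Phi$ by at most $e^{2\theta}\le e^S$, so both invariants persist.

*The case $j=n$.* The active margins move together, and $\Phi$ is multiplied by $e^\theta$. By (2), $Y$ is multiplied by at most $e^\theta$. So both invariants persist. Also $e^{2\theta}=X/(G+B)\le Y/G\le C$.

This proves (i), and (ii) follows from the definition of $\zeta$. If $j=n$, then $V$ increases by $(1+q)\theta\ge-\delta\tau$, which gives (iii).

It remains to prove (iii) for $j<n$. Let $\Phi^-$ be the part of $\Phi$ on which $h_t$ errs, and put $\tilde r=1-2\Phi^-/\Phi$. Since $w(z)\le e^{-z}$,
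$$\Phi^-\ge\frac{1-r}2Z-B\ge\frac{1-r}2G-B.$$
Since $\sigma(z)^{1+q}\ge1-2e^{-z}$, we also have $G\ge(1-Ce^{-\zeta})\Phi$. With (10), these bounds give
$$\tilde r\le\gamma+C\big(1/m+e^{-V}+e^{-\zeta}\big).$$
Now $\zeta_{t+1}-\zeta_t=\varphi(\theta,\tilde r)$, where $\varphi(\theta,x):=-\log(\cosh\theta-x\sinh\theta)$. This function is Lipschitz on $[0,\tau+1]\times[-1,1]$ and nondecreasing in $x$. Moreover, $\varphi(\tau,\gamma)=\log\cosh\tau=(q+\delta)\tau$. Since $V_{t+1}-V_t=q\theta-\varphi(\theta,\tilde r)$ and $\tau\le\theta\le\tau+C/m$, (iii) follows. ∎

**Step 4: Failure for $\alpha>\alpha^*(\gamma)$.** Here $\delta<0$. We use the rule and never release an example. Choose $\Lambda\ge0$ with $C_1e^{-\Lambda}\le|\delta|\tau/3$. Then choose $\beta\le\beta_0$ so small that $v:=\log(n/b)-\Lambda-C_1$ satisfies
$$v\ge C_0,\qquad C_1e^{-v}\le|\delta|\tau/3.$$
Finally, take $m$ so large that Lemma 3 applies and $C_1/m\le|\delta|\tau/3$.

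We claim that $V_t\ge v$ for all $t$. This holds at $t=0$; suppose it holds up to $t$. If $\zeta_t\le\Lambda$, then $\zeta_{t+1}\le\Lambda+C_1$, so $V_{t+1}\ge v$. If $\zeta_t>\Lambda$, then $V_{t+1}\ge V_t$ by Lemma 3(iii). Thus the run continues forever, and all $b$ reserve examples have margin $-A_t$.

**Step 5: Failure for $\alpha<1/3$.** Let $\kappa=-q>2$ and $f=-\log w$. By (1), $1\le f'\le\kappa$, and $f'\ge2$ on $(-\infty,-K]$ for some $K>0$. Fix an integer $b\ge e^{2\kappa\tau}$, and single out two disjoint blocks of sizes $b$ and $1$.

In the first round, err exactly on these blocks. The step is $s=\frac12\log\frac{m-b-1}{b+1}$. Take $m$ so large that $s\ge K+\log b+2\tau$. In every later round, err only on the block of smaller total weight.

After the first round, the two blocks have margins $-s+x$ and $-s-x$, starting from $x=0$. Hence there is always an error. To check the edges, let
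$$\Delta(x):=\frac12\log\frac{b\,w(-s+x)}{w(-s-x)},\qquad\text{so that}\qquad-\Delta'(x)=\frac{f'(-s+x)+f'(-s-x)}2.$$
We have $3/2\le-\Delta'\le\kappa$ everywhere, and $-\Delta'\ge2$ for $|x|\le s-K$. Since $\Delta(0)=\frac12\log b$, the unique root $x_*$ of $\Delta$ lies in $[\tau,\log b]$.

Let $d=|x-x_*|$, which is initially at least $\tau$. Each round moves $x$ in the direction of $x_*$ by $\theta\ge|\Delta(x)|$, because the examples outside the blocks only add to the correctly classified weight. If $\tau\le d\le2\tau$, then $\theta\ge2d$. If $d>2\tau$, then $\theta\ge3d/2$. In both cases $\theta\ge\tau$, and the new distance is $\theta-d\ge\tau$. By induction, every edge is at least $\gamma$. ∎

### A.3 Proof of Theorem 2

The ratio $\delta/(\gamma-\gamma_\alpha)$ extends to a positive continuous function on $[\gamma_\alpha,1]$. It therefore suffices to prove both bounds with $\delta\in[0,1)$ in place of $\gamma-\gamma_\alpha$.

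**Upper bound.** Let $\delta>0$. Consider an unfinished run of length $T$, with the notation of Step 1, and put $\bar A_t:=A_t+\log(4m)$. By (6) and $Z_t\le m$, every round satisfies
$$\bar A_{t+1}\le\tfrac32\bar A_t.\tag{11}$$
We show that every plateau $[s,s']$ satisfies $\bar A_{s'}\le(C/\delta)\bar A_s$. Since $E_t$ decreases on the plateau, we may treat its positive and nonpositive parts in turn.

*The part with $E_t>0$.* Suppose that $s\le t<s'$ and $E_{t+1}>0$. By (8), Lemma 1, Lemma 2 and (5),
$$ce^{-qA_t}\le E_t-E_{t+1}\le E_t\le Ce^{-(q+\delta)(A_t-A_s)}.$$
As $q+\delta<1$, this gives $\delta A_t\le A_s+C$. Let $p$ be the first state of the plateau with $E_p\le0$, or $p=s'$ if there is none. Applying (11) at most twice, we get $\bar A_p\le(C/\delta)\bar A_s$.

*The part with $E_t\le0$.* Suppose $p<s'$, and put $F_t=-E_t$. We claim that
$$F_{t+1}\ge e^{c\theta_t}F_t\qquad(p\le t<s').\tag{12}$$
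Lemma 1 and (7) give $F_{t+1}\ge(1+c)F_t$. This proves (12) when $\theta_t$ is below any fixed constant.

For large $\theta$, note that $E_t\le0$ implies $Z-W\le2W/q$, so $W\ge qZ/3$. The weight on which $h_t$ errs is at most $e^{-2\theta}Z$. Hence $h_t$ is correct on members of $N$ of total weight at least $qZ/6$. These examples remain in $N$, so by (2) each satisfies
$$g(z_i+\theta)\ge w(z_i+\theta)\ge\tfrac14e^{q\theta}w_i.$$
By (9) and (3), the examples outside $N$ contribute at most $\lambda\rho Z\le Z$ to $E_{t+1}$. Using (7), we conclude that
$$F_{t+1}\ge\Big(\frac q{24}e^{q\theta}-1\Big)Z\ge e^{q\theta/2}F_t$$
once $\theta$ exceeds a constant. This proves (12).

Lemma 1 and (8) give $F_{p+1}\ge ce^{-qA_p}$, while $F_{s'}\le C$ by (7). So (12) yields $A_{s'}-A_{p+1}\le C(A_p+1)$. With (11), we obtain $\bar A_{s'}\le C\bar A_p\le(C/\delta)\bar A_s$.

There are at most $Cm$ plateaus and at most $Cm$ other rounds. Therefore
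$$T\operatorname{artanh}\gamma_\alpha\le A_T\le(C/\delta)^{Cm}\log(4m),$$
which is the upper bound.

**Lower bound.** We use the rule of Step 3 with $I=[\gamma_\alpha,\bar\gamma]$. We release $K=\lfloor b/4\rfloor$ batches, the $k$th of size $\lceil2^{-k-2}b\rceil$. Their total size is at most $b/2$, so at least $b/2$ examples are errors in every state.

Batch $k$ is released in a state $t_k$ specified below. Write $a_k=A_{t_k}$, and let $t_k'$ be the first state with $A_t\ge2a_k$.

*The batch climbs back.* For $t_k<t\le t_k'$, put $d=A_t-a_k$, and suppose that $V\ge C_0$ in all earlier states. The batch has margin $d-a_k\le C_1$. By (1) and Lemma 3(i),
$$C_1\Phi_t\ge Y_t\ge c\,2^{-k}b\,e^{q(d-a_k)}=c\,2^{-k}e^{2qd}\,be^{-qA_t}.$$
Combining this with (10) and Lemma 3(ii), we get, for a constant $C_2>0$,
$$V_t\ge\max\{\,2qd-k-C_2,\ V_{t_k}-d\,\}.\tag{13}$$
Put $C_3=C_0+(1+C_0+C_2)/(2q)$. If $V_{t_k}\ge C_3k$, the right side of (13) is at least $C_0$ for every $d\ge0$. In that case the run continues to $t_k'$.

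*Choice of parameters.* Choose a constant $a_*$ so large that, for every $k\ge1$ and every $a\ge2^{k-1}a_*$,
$$k+C_2\le qa/2,\qquad C_1\le qa/4,\qquad C_3(k+1)\le qa.\tag{14}$$
Then fix $\beta\le\beta_0$ so small that $V_0=\log(n/b)\ge a_*+C_1+C_3$. Let $t_1$ be the first state with $A_t\ge a_*$. By Lemma 3, $V_t\ge C_3$ for all $t\le t_1$.

We now show by induction that the run reaches $t_k$ with $V\ge C_0$ throughout, and with $a_k\ge2^{k-1}a_*$ and $V_{t_k}\ge C_3k$. We have just checked this for $k=1$.

*The learner waits.* Assume the claim for $k$. Then the run reaches $t_k'$, and (13) and (14) give $V_{t_k'}\ge\frac32qa_k$. Put
$$\delta_k:=\delta+1/m+e^{-qa_k/4}.$$
Consider a state $t\ge t_k'$ such that $V\ge qa_k$ throughout $[t_k',t]$.

- If $\zeta_t\le qa_k/4$, then $\zeta_{t+1}\le qa_k/2$. Since $A_{t+1}\ge2a_k$ and $n\ge b$, we get $V_{t+1}\ge\frac32qa_k$.
- Otherwise Lemma 3(iii) gives $V_{t+1}\ge V_t-C_4\delta_k$ for a constant $C_4$.

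Hence $V\ge qa_k$ for the next $n_k:=\lfloor qa_k/(2C_4\delta_k)\rfloor$ rounds after $t_k'$. Set $t_{k+1}=t_k'+n_k$. Then $V_{t_{k+1}}\ge qa_k\ge C_3(k+1)$, and
$$a_{k+1}\ge2a_k+\tau n_k\ge\max\{2,\ c/\delta_k\}\,a_k.$$
This completes the induction.

For large $m$ and $k\ge K/2$, we have $e^{-qa_k/4}\le1/m$, so $\delta_k\le\delta+2/m$. Every step is at most $C_1\le a_1$, and therefore
$$t_{K+1}\ge\frac{a_{K+1}}{C_1}\ge\max\Big\{2,\ \frac c{\delta+2/m}\Big\}^{K/2}.$$
For each $c>0$ there is $c'>0$ with $\max\{2,cx\}\ge x^{c'}$ for all $x>0$. Since $K=\Omega(m)$, the lower bound follows. ∎

### A.4 Proof of Proposition 2

Here $1/3\le q<1$. The available stumps are $\pm x_1,\dots,\pm x_5$ and the two constants. We show by induction that only $x_1,x_2,x_3$ are ever chosen. Each of these errs on the two exceptional examples, so this proves the claim.

Suppose the three stumps have total coefficients $c_1,c_2,c_3\ge0$ so far, with sum $A$. Let group $j$ consist of the 52 non-exceptional examples on which $x_j$ errs. Its margin is $z_j=A-2c_j$. These three margins have mean $A/3$, and any two have a nonnegative sum. Relabel so that $z_1\le z_2\le z_3$. We include in the induction the invariant
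$$z_2-z_1\le\log2,\qquad z_3-z_1\le\log3.\tag{15}$$

By (1), $w$ is strictly decreasing on $[0,\infty)$, and $w(-z)=e^{(1-q)z}w(z)$. If $z_i<z_j$, then $|z_i|\le z_j$, and so $w(z_i)>w(z_j)$. Writing $w_j=w(z_j)$, we thus have $w_1\ge w_2\ge w_3$, with ties only between equal margins.

By (2) and (15), $w_3\ge e^{-A/3}/12$. After dividing all weights by 52, the exceptional pair has total weight
$$\nu=w(-A)/26\le e^{-A/3}/26<w_3/2.$$
The unnormalized edges are as follows.

- The stump $x_3$ has edge $w_1+w_2-w_3-\nu\ge w_1-\nu>0$, the largest among $x_1,x_2,x_3$.
- The stumps $-x_1,-x_2,-x_3$ have edge at most $w_1-w_2-w_3+\nu<w_1-\nu$.
- The stumps $\pm x_4,\pm x_5$ have edge at most $\nu<w_1-\nu$, and the constants have edge $0$.

So $x_3$ is chosen, up to relabeling groups with equal margins. Its step satisfies $\theta>0$ and, by (2),
$$e^{2\theta}\le\frac{w_1+w_2}{w_3}\le e^{z_3-z_1}+e^{z_3-z_2}.$$
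Up to a common shift, the new margins are $z_1$, $z_2$ and $z':=z_3-2\theta$, where
$$z_3>z'\ge-\log(e^{-z_1}+e^{-z_2})\ge\max\{z_1-\log2,\ z_2-\log3\}.$$
If $z'\ge z_1$, neither difference in (15) increases after sorting. If $z'<z_1$, the last display gives (15) directly. This completes the induction. ∎
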